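\documentclass[10pt]{article}
\usepackage[a4paper,textwidth=6.5in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem*{thmAinf}{Theorem A (informal)}
\newtheorem*{thmBinf}{Theorem B (informal)}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Pm}{\mathbb{P}}
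\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathsf{E}}
\newcommand{\Mo}{\mathsf{M}}
\newcommand{\Sph}{S^{2n-1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Real}{Re}
\renewcommand{\Re}{\Real}

\title{Stationary points of sliced $\mathcal W_1$ tomography:\\
a short proof of the infinite-width theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure state of light can be estimated by fitting a network of Gaussian units to its quadrature distributions, with the $L^q$ norm over directions of the 1-Wasserstein distance as the loss. Kajisa (arXiv:2611.40603) proved two theorems on infinite-width limits of stationary points of this loss. Theorem~A gives an explicit neighborhood of the target that contains no other limit. Theorem~B says that, for $q=\infty$, the loss can be differentiable at a limit only if the limit is the target. We give a short, self-contained proof of both theorems under the original hypotheses, with slightly better constants. The loss is a norm of a quadratic expression in the state, so stationarity implies an inequality between two norms, and this inequality passes to the limit by continuity. Theorem~A then follows from two identities in the plane of the target and the limit, together with Plancherel's theorem. Theorem~B follows from compactness and an optimal coupling. No calculus of generalized gradients is needed.
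\end{abstract}

\section{Introduction}\label{sec:intro}

Homodyne tomography seeks a unit vector $\phi\in L^2(\R^n)$, the target, given the law $\Pm^\theta_\phi$ of the quadrature in every direction $\theta\in\Sph$. These laws are called slices. They do not see a global phase, and in this introduction we identify states that differ by one. The slices of a candidate $\psi$ can be compared with those of the target through
\[
\Lc_q(\psi)=\big\|\theta\mapsto\Wc_1(\Pm^\theta_\psi,\Pm^\theta_\phi)\big\|_{L^q(\Sph)}\qquad(1\le q\le\infty).
\]
When $\psi$ is the output of a neural network, this loss is in general neither smooth nor convex in the parameters, and one wants to know where its stationary points lie.

\citet{kajisa}, referred to below as the prior work, studies this question for normalized sums of Gaussians with trainable amplitudes and centers. Its two main theorems describe the limits of Clarke stationary points as the number of Gaussians grows. The purpose of the present paper is to prove these theorems by a simpler argument.

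\subsection{Main results}

Call a sequence of stationary points bounded if its widths tend to infinity while two quantities stay bounded: an exponential moment of the photon number, and the total squared displacement of the centers from a fixed dense sequence. The error of a state is its infidelity $u=1-|\ip\phi\psi|^2$. The following two theorems are due to \citet{kajisa}, and Section~\ref{sec:results} states them precisely.

\begin{thmAinf}
Suppose that the target obeys the same moment bound as the sequence. For each $q$ there is an explicit $\bar u>0$ such that no limit point of a bounded sequence has infidelity in $(0,\bar u]$.
\end{thmAinf}

\paragraph{Sketch of the proof of Theorem~A.}
Kantorovich duality writes the loss as $N_q(B(\psi,\psi)-B(\phi,\phi))$, where $N_q$ is a norm and $B$ is a bounded bilinear map. By convexity of the norm, a stationary point minimizes the loss with $B$ linearized. By continuity, a limit point $\psi$ does so too:
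\begin{equation}\label{eq:intro}
\Lc_q(\psi)\le N_q\big(B(\psi,\psi)-B(\phi,\phi)+2B(\psi,h)\big)\qquad\text{for all }h\perp\psi.
\end{equation}
In the plane spanned by $\phi$ and $\psi$, the left side is \emph{exactly} $\sqrt u$ times the loss between two orthonormal vectors. For one choice of $h$, the right side is \emph{exactly} $u$ times the loss between two other orthonormal vectors. The loss between orthonormal vectors is bounded above and below by powers of their energy, which is $O(\log(1/u))$ here. Hence $u$ cannot be small and positive.

\begin{thmBinf}
For $q=\infty$, a limit point of a bounded sequence at which the loss is differentiable is the target.
\end{thmBinf}

\paragraph{Sketch of the proof of Theorem~B.}
The norm $N_\infty$ is a maximum over a compact set, so \eqref{eq:intro} puts $0$ in the closed convex hull of the active gradients. Differentiability leaves a single active gradient, which must then vanish. This means that an optimal potential is constant on a closed set carrying the slice of $\psi$. An optimal transport must therefore move each point to a nearest point of that set. Any mass that actually moves would create an atom, and slices have no atoms.

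\subsection{Comparison with the original proof}

The simplification has three parts. Numbered statements in this subsection are those of the prior work.
\begin{itemize}
\item Inequality \eqref{eq:intro} serves both theorems and all $q$. It replaces the Clarke calculus for maxima, integrals and compositions (Appendix~B, Proposition~2.7, Lemmas~5.7 and~5.8). Differentiation in the centers (Lemma~2.6), strong resolvent convergence (Lemma~5.6) and weak limits of subgradients are not needed either.
\item The two exact identities replace the expansions with remainder terms in Lemmas~3.1 and~3.2. As a result, the lower bound on the loss needs no smallness condition.
\item The coupling argument replaces the unitary reduction of a quadrature to a coordinate (Lemma~5.2) and the use of the Lebesgue density and Rademacher theorems (Proposition~5.11).
\end{itemize}
We keep from the prior work the plan of comparing $\sqrt u$ with $u$, and three short arguments: the Jensen bound on the energy (Lemma~5.3), the counting of displaced centers (Lemma~5.5), and the Fourier estimate (Lemma~5.9), which we need only for orthonormal pairs. All three are proved below. No result of the prior work is assumed.

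\subsection{Related work}

\paragraph{Nonsmooth optimization.}
That a stationary point of a convex function of a smooth map minimizes the linearized problem is a standard principle, which underlies Gauss--Newton and prox-linear methods \citep{burke,dp}. \citet{duchiruan} apply such methods to phase retrieval. \citet[Lemma~2.1]{davis} exclude stationary points near a sharp minimum by playing a linear lower bound against a quadratic upper bound. The first step in our proof of Theorem~B is the classical argument behind Kolmogorov's criterion for best uniform approximation and the theorem of \citet{danskin}.

\paragraph{Phase retrieval.}
Our first identity expresses the familiar fact that the difference of two pure density operators has nonzero eigenvalues $\pm\sqrt u$. Reduction to orthogonal pairs is a known tool in stable phase retrieval \citep{alharbi,freeman}. In particular, \citet{freeman} use it to pass from H\"older to Lipschitz stability, and it plays a similar role here.

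\subsection{Organization}

Section~\ref{sec:setup} gives the definitions and writes the loss as a norm. Section~\ref{sec:results} states two lemmas and the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion} comments on the constants and on finite width.

\section{Setting}\label{sec:setup}

\subsection{Slices}

Let $\Hs:=L^2(\R^n)$ with $n\ge1$, the inner product being linear in its second argument. Define the energy and the associated norm by
\[
\En(f):=\sum_{j=1}^n\big(\|x_jf\|^2+\|\partial_jf\|^2\big),\qquad\|f\|_{\Qs}^2:=\|f\|^2+\En(f),
\]
and let $\Qs$ be the dense subspace of $\Hs$ on which they are finite. A \emph{state} is an $f\in\Qs$ with $\|f\|=1$. We fix a state $\phi$, the target.

We use two textbook facts \citep[Chapter~1]{folland}. First, $\En$ is the quadratic form of the harmonic oscillator: in the orthonormal Hermite basis $(H_\nu)_{\nu\in\mathbb N_0^n}$, with $|\nu|:=\sum_j\nu_j$,
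\begin{equation}\label{eq:fock}
\En(f)=\sum_\nu(2|\nu|+n)\,|\ip{H_\nu}f|^2\in[0,\infty]\qquad(f\in\Hs).
\end{equation}
Second, for $z=(\xi,\eta)\in\R^n\times\R^n$ the operator $\xi\cdot x-i\eta\cdot\nabla$ is essentially self-adjoint on Schwartz functions, and for its closure $X_z$ the Weyl operator $V(z):=e^{iX_z}$ is
\begin{equation}\label{eq:weyl}
(V(z)f)(x)=e^{i\xi\cdot\eta/2}\,e^{i\xi\cdot x}f(x+\eta).
\end{equation}
Since $X_z$ is the adjoint of its restriction to Schwartz functions, it is defined on $\Qs$ by the same expression. The Cauchy--Schwarz inequality gives $\|X_\theta f\|^2\le\En(f)$ for $\theta\in\Sph$.

The \emph{slice} $\Pm^\theta_f$ is the spectral distribution of $X_\theta$ in the state $f$. Its characteristic function is $t\mapsto\ip f{V(t\theta)f}$, and its second moment is at most $\En(f)$.

\subsection{Loss}

Let $\Kc$ be the set of 1-Lipschitz functions $\mu:\R\to\R$ with $\mu(0)=0$, under locally uniform convergence. By the Arzel\`a--Ascoli theorem, $\Ac:=\Sph\times\Kc$ is compact and metrizable. For probability measures $P,Q$ on $\R$ with finite first moments, Kantorovich--Rubinstein duality \citep[Chapters~4--6]{villani} states that
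\begin{equation}\label{eq:KR}
\Wc_1(P,Q)=\min\Ex|s-t|=\sup_{\mu\in\Kc}\int\mu\,d(P-Q),
\end{equation}
the minimum being over pairs of random variables $s,t$ with laws $P,Q$. For $f\in\Qs$ and $h\in\Hs$, define a function on $\Ac$ by
\[
B(f,h)(\theta,\mu):=\Re\ip{\mu(X_\theta)f}h,\qquad B(f):=B(f,f).
\]
For a state $f$ we have $B(f)(\theta,\mu)=\int\mu\,d\Pm^\theta_f$.

\begin{lemma}[The bilinear map]\label{lem:B}
The map $B$ is real-bilinear from $\Qs\times\Hs$ into $C(\Ac)$, is symmetric on $\Qs\times\Qs$, and satisfies $\max_{\Ac}|B(f,h)|\le\En(f)^{1/2}\|h\|$.
\end{lemma}

\begin{proof}
The operator $\mu(X_\theta)$ is self-adjoint, and $|\mu(s)|\le|s|$ gives $\|\mu(X_\theta)f\|\le\|X_\theta f\|\le\En(f)^{1/2}$. Only continuity on $\Ac$ remains. By the bound and density we may take $h\in\Qs$, and by polarization we may take $h=f$ to be a state. Let $(\theta_j,\mu_j)\to(\theta,\mu)$. The characteristic functions of the slices converge by \eqref{eq:weyl}. By the theorems of L\'evy and Skorokhod, there are random variables $s_j,s$ with laws $\Pm^{\theta_j}_f,\Pm^\theta_f$ such that $s_j\to s$ almost surely. Then $\mu_j(s_j)\to\mu(s)$ almost surely. The second moments are at most $\En(f)$, so the expectations converge.
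\end{proof}

Let $\varsigma$ be the uniform probability measure on $\Sph$. For $1\le q\le\infty$ and $F\in C(\Ac)$ put
\[
N_q(F):=\Big\|\theta\mapsto\max_{\mu\in\Kc}|F(\theta,\mu)|\Big\|_{L^q(\varsigma)}.
\]
The function of $\theta$ here is continuous. Thus $N_q$ is a norm, it is nondecreasing in $q$, and $N_\infty$ is the maximum norm. By \eqref{eq:KR} and $\Kc=-\Kc$, the loss between two states is
\[
\Lc_q(f_1,f_2):=\big\|\theta\mapsto\Wc_1(\Pm^\theta_{f_1},\Pm^\theta_{f_2})\big\|_{L^q(\varsigma)}=N_q\big(B(f_1)-B(f_2)\big).
\]
The \emph{loss} of $f\in\Qs\setminus\{0\}$ is
\[
\Lc_q(f):=\Lc_q(f/\|f\|,\phi)=N_q(\ell(f)),\qquad\ell(f):=\frac{B(f)}{\|f\|^2}-B(\phi).
\]
For a state $\psi$, $h\in\Qs$ and $t\in\R$ with $\psi+th\ne0$, expanding the squares gives
\begin{equation}\label{eq:Delta}
\begin{gathered}
\ell(\psi+th)=\ell(\psi)+t\,\Delta(\psi,h,t),\\
\Delta(\psi,h,t):=\frac{2B(\psi,h)+tB(h)-\big(2\Re\ip\psi h+t\|h\|^2\big)B(\psi)}{\|\psi+th\|^2}.
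\end{gathered}
\end{equation}
By Lemma~\ref{lem:B}, $\Delta$ is continuous from its domain in $\Qs\times\Qs\times\R$ into $C(\Ac)$.

\subsection{Networks}

Fix $\sigma,\varepsilon>0$. A network of width $m$ has parameter $\omega=(a,c)\in\C^m\times(\R^n)^m$, consisting of amplitudes and centers. Its output is
\[
\psi_\omega:=\frac{\Psi_\omega}{\|\Psi_\omega\|},\qquad\Psi_\omega:=\frac\varepsilon{\sqrt m}\sum_{j=1}^ma_j\varphi_{c_j},\qquad\varphi_y(x):=e^{-|x-y|^2/(2\sigma^2)},
\]
where $\psi_\omega$ is defined when $\Psi_\omega\ne0$. By dominated convergence, $y\mapsto\varphi_y$ and hence $\omega\mapsto\Psi_\omega$ are continuous into $\Qs$. We write $\Vc(c)$ for the complex span of $\varphi_{c_1},\dots,\varphi_{c_m}$, and $\Ls_q(\omega):=\Lc_q(\psi_\omega)$.

\subsection{Stationary points}

For a real function $L$ on an open subset of a normed space, the generalized directional derivative of \citet{clarke} is
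\[
D^\circ_\zeta L(x):=\limsup_{x'\to x,\ t\downarrow0}\frac{L(x'+t\zeta)-L(x')}t.
\]
The set $\partial^\circ L(x)$ consists of the continuous real-linear functionals bounded above by $\zeta\mapsto D^\circ_\zeta L(x)$. As in the prior work, $\omega$ is a \emph{stationary point} for $\Lc_q$ if $D^\circ_\zeta\Ls_q(\omega)\ge0$ for every $\zeta$. The loss $\Lc_\infty$ is \emph{differentiable} at a state $\psi$ if $\partial^\circ\Lc_\infty(\psi)$, taken in $\Qs$, has exactly one element.

The \emph{active set} $\Ac(\psi)$ is the nonempty set of maximizers of $\ell(\psi)$ on $\Ac$. The maximum value is $\Lc_\infty(\psi)$, since $\ell(\psi)$ is odd in $\mu$. The set of \emph{active gradients} is
\[
\Gc(\psi):=\{v_{\theta,\mu}:(\theta,\mu)\in\Ac(\psi)\},\qquad v_{\theta,\mu}:=\mu(X_\theta)\psi-\ip\psi{\mu(X_\theta)\psi}\,\psi.
\]
Note that $v_{\theta,\mu}\perp\psi$ and $\Delta(\psi,h,0)(\theta,\mu)=2\Re\ip{v_{\theta,\mu}}h$. Closed convex hulls are taken in $\Hs$.

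\section{Main results}\label{sec:results}

Let $\psi$ be a state with infidelity $u(\psi):=1-|\ip\phi\psi|^2$. Then $u(\psi)=0$ exactly when $\psi=e^{i\alpha}\phi$ for some real $\alpha$. Otherwise we put
\[
g_\psi:=\frac{\psi-\ip\phi\psi\phi}{\sqrt{u(\psi)}},\qquad\Gamma(\psi):=\En(\phi)^{1/2}+\En(g_\psi)^{1/2},\qquad S(\psi):=\En(\phi)+\En(g_\psi)\le\Gamma(\psi)^2.
\]
The pair $\phi,g_\psi$ is an orthonormal basis of the plane $\C\phi+\C\psi$, so $S(\psi)$ is the trace of the Hermitian form $\En$ on this plane. Hence
\begin{equation}\label{eq:trace}
\En(f_1)+\En(f_2)=S(\psi)\qquad\text{for every orthonormal basis $f_1,f_2$ of $\C\phi+\C\psi$.}
\end{equation}
The exponential moment of the photon number is $\Mo_\beta(f):=\sum_\nu e^{\beta|\nu|}|\ip{H_\nu}f|^2$.

\paragraph{Constants.}
Fix $1\le q\le\infty$, $\beta>0$ and $\Lambda\ge1$. We use the constants of the prior work unchanged. For $0<s\le1$ they are
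\begin{gather*}
r:=\min\{q,2\},\qquad\gamma:=\frac{2n+r}{2r},\qquad\kappa:=\big((2n+r)\,2^{n+r-3}(n-1)!\big)^{1/r},\\
E_*(s):=n+\frac2\beta\log\frac{4\Lambda}s,\qquad\Gamma_*(s):=\En(\phi)^{1/2}+E_*(s)^{1/2},\\
\kappa_*(s):=\frac\kappa4\big(4(\En(\phi)+E_*(s))\big)^{-\gamma},\qquad\tau(s):=\frac{16\,s\,\Gamma_*(s)^2}{\kappa_*(s)^2},\\
\bar s:=\min\{1,4\Lambda e^{-(1+2\gamma)}\},\qquad\bar u:=\max\{s\in(0,\bar s]:\tau(s)\le1\}.
\end{gather*}
The last maximum exists by Lemma~\ref{lem:moment}.

\begin{lemma}[Lower bound on the loss]\label{lem:lower}
Every state $\psi$ with $u(\psi)>0$ satisfies
\[
\Lc_q(\psi)\ge\kappa\,(4S(\psi))^{-\gamma}\sqrt{u(\psi)}.
\]
\end{lemma}

\begin{definition}[Bounded sequences of stationary points]\label{def:seq}
Fix a dense sequence $c_1,c_2,\dots$ in $\R^n$, the initial centers. For $k\ge1$ let $\omega_k$ be a stationary point for $\Lc_q$ with width $m_k$ and centers $c^{(k)}$. The sequence $(\omega_k)$ is \emph{bounded} if $m_k\to\infty$ and, for some $R$ and all $k$,
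\[
\sum_{j=1}^{m_k}|c^{(k)}_j-c_j|^2\le R^2,\qquad\Mo_\beta(\psi_{\omega_k})\le\Lambda.
\]
Its \emph{limit points} are the subsequential limits of $\psi_{\omega_k}$ in $\Qs$.
\end{definition}

Independent samples from a distribution of full support are almost surely dense, since each of the countably many rational balls is missed with probability $0$. The definition therefore covers random initialization. Every bounded sequence has a limit point, by Lemma~\ref{lem:moment}.

\begin{lemma}[Minimality for the linearized loss]\label{lem:min}
Consider the inequality
\begin{equation}\label{eq:min}
\Lc_q(\psi)\le N_q\big(\ell(\psi)+2B(\psi,h)\big).
\end{equation}
First, if $\omega=(a,c)$ is a stationary point for $\Lc_q$ and $\psi=\psi_\omega$, it holds for all $h\in\Vc(c)$ with $h\perp\psi$. Second, if $\psi$ is a limit point of a bounded sequence for $\Lc_q$, it holds for all $h\in\Hs$ with $h\perp\psi$.
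\end{lemma}

\begin{mainthm}[Limits near the target]\label{thm:A}
Assume $\Mo_\beta(\phi)\le\Lambda$. Let $\psi_*$ be a limit point of a bounded sequence of stationary points for $\Lc_q$, and let $u:=u(\psi_*)$. Then either $u=0$, or
\[
\Lc_q(\psi_*)\le\sqrt2\,\Gamma(\psi_*)\,u\qquad\text{and}\qquad\tau(u)\ge128.
\]
In particular, $u\le\bar u$ implies $\psi_*=e^{i\alpha}\phi$ for some $\alpha$.
\end{mainthm}

\begin{mainthm}[Landscape for $q=\infty$]\label{thm:B}
Let $\psi_*$ be a limit point of a bounded sequence of stationary points for $\Lc_\infty$. First, $0\in\overline{\conv}\,\Gc(\psi_*)$. Second, if $\Lc_\infty$ is differentiable at $\psi_*$, then $0\in\Gc(\psi_*)$. Third, if $0\in\Gc(\psi_*)$, then $\psi_*=e^{i\alpha}\phi$ for some $\alpha$.
\end{mainthm}

These statements contain Theorems~A and~B of the prior work. There, Theorem~A has $2$ in place of $\sqrt2$ and does not include the bound $\tau(u)\ge128$.

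\section{Proofs}\label{sec:proofs}

\subsection{Exponential moments}

\begin{lemma}[Moments and constants]\label{lem:moment}
First, the states with $\Mo_\beta\le\Lambda$ form a compact subset of $\Qs$. Second, if $\phi$ and $\psi$ lie in this set and $u:=u(\psi)>0$, then $\En(g_\psi)\le E_*(u)$. Third, $\tau$ is continuous and nondecreasing on $(0,\bar s]$, and tends to $0$ at $0$.
\end{lemma}

\begin{proof}
By \eqref{eq:fock}, $\|\cdot\|_{\Qs}^2$ and $\Mo_\beta$ are weighted sums of squared Hermite coefficients, and the ratio $(2|\nu|+n+1)e^{-\beta|\nu|}$ of the weights tends to $0$. So the set is bounded in $\Qs$ with uniformly small tails. It is closed by Fatou's lemma, hence compact.

The triangle inequality for $\Mo_\beta^{1/2}$ gives $\Mo_\beta(g_\psi)\le4\Lambda/u$. Jensen's inequality and \eqref{eq:fock} give $\En(g_\psi)\le n+\frac2\beta\log\Mo_\beta(g_\psi)\le E_*(u)$.

With $x:=\log(4\Lambda/s)$ we have $E_*(s)=n+2x/\beta$, and $\tau(s)$ is a constant multiple of
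\[
x^{1+2\gamma}e^{-x}\cdot\frac{\Gamma_*(s)^2}x\cdot\Big(\frac{\En(\phi)+E_*(s)}x\Big)^{2\gamma}.
\]
For $s\le\bar s$ we have $x\ge1+2\gamma$. In this range all three factors are continuous and decreasing in $x$, and the first tends to $0$.
\end{proof}

\subsection{The linearized loss}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
For the first assertion, choose $b\in\C^m$ with $\Psi_{(b,c)}=\|\Psi_\omega\|\,h$, and put $\zeta:=(b,0)$. For $\omega'=(a',c')$ near $\omega$ and small $t\in(0,1)$, put
\[
\psi':=\psi_{\omega'},\qquad h':=\Psi_{(b,c')}/\|\Psi_{\omega'}\|,\qquad\Delta':=\Delta(\psi',h',t).
\]
Then $\Psi_{\omega'+t\zeta}$ is a positive multiple of $\psi'+th'$. By \eqref{eq:Delta} and the convexity of $N_q$,
\[
\frac{\Ls_q(\omega'+t\zeta)-\Ls_q(\omega')}t=\frac{N_q(\ell(\psi')+t\Delta')-N_q(\ell(\psi'))}t\le N_q(\ell(\psi')+\Delta')-N_q(\ell(\psi')).
\]
Let $\omega'\to\omega$ and $t\downarrow0$. The upper limit of the left side is nonnegative by stationarity. On the right, $\psi'\to\psi$ and $h'\to h$ in $\Qs$, so $\ell(\psi')\to\ell(\psi)$ and $\Delta'\to\Delta(\psi,h,0)=2B(\psi,h)$. This gives \eqref{eq:min}.

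For the second assertion, let $Y$ be the closed subspace of all $f\in\Hs$ with $\dist(f,\Vc(c^{(k)}))\to0$. Take $y\in\R^n$ and $\delta>0$. Infinitely many $c_j$ lie within $\delta$ of $y$, and at most $R^2/\delta^2$ centers of $\omega_k$ are displaced by more than $\delta$. So for large $k$ some center of $\omega_k$ lies within $2\delta$ of $y$. It follows that $\varphi_y\in Y$ for every $y$. If $f\perp Y$, then $f*\varphi_0=0$, and $f=0$ because the Fourier transform of $\varphi_0$ has no zeros. Hence $Y=\Hs$.

Now pass to a subsequence with $\psi_k:=\psi_{\omega_k}\to\psi$ in $\Qs$. Given $h\perp\psi$, take $f_k\in\Vc(c^{(k)})$ with $f_k\to h$ in $\Hs$. The vectors $h_k:=f_k-\ip{\psi_k}{f_k}\psi_k$ lie in $\Vc(c^{(k)})$, are orthogonal to $\psi_k$, and also tend to $h$. So \eqref{eq:min} holds for $(\psi_k,h_k)$, and by Lemma~\ref{lem:B} it holds for $(\psi,h)$.
\end{proof}

\subsection{Lower bound on the loss}

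\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write $u:=u(\psi)$ and $S:=S(\psi)$. Nothing depends on the phase of $\phi$, so we may assume $\ip\phi\psi=\sqrt{1-u}$. Then $\psi+\phi$ and $\psi-\phi$ are orthogonal, and the product of their norms is $2\sqrt u$. The equations $f_1\pm f_2=\sqrt2\,(\psi\pm\phi)/\|\psi\pm\phi\|$ therefore define an orthonormal basis of $\C\phi+\C\psi$, and
\begin{equation}\label{eq:id1}
\ell(\psi)=B(\psi+\phi,\psi-\phi)=\sqrt u\,\big(B(f_1)-B(f_2)\big).
\end{equation}
Thus $\Lc_q(\psi)=\sqrt u\,\Lc_q(f_1,f_2)$. Since $r\le q$, it suffices to show $\Lc_r(f_1,f_2)\ge\kappa(4S)^{-\gamma}$.

Put $Z(z):=\ip{f_1}{V(z)f_1}-\ip{f_2}{V(z)f_2}$. Along a ray, $Z$ is the difference of the characteristic functions of two slices. Since $s\mapsto e^{its}$ is $t$-Lipschitz, an optimal coupling gives
\begin{equation}\label{eq:Z}
|Z(t\theta)|\le\min\big\{2,\ t\,\Wc_1(\Pm^\theta_{f_1},\Pm^\theta_{f_2})\big\}\qquad(t>0).
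\end{equation}
By \eqref{eq:weyl},
\[
Z(\xi,\eta)=\int e^{i\xi\cdot x}K\big(x+\tfrac\eta2,x-\tfrac\eta2\big)\,dx,\qquad K(x,y):=f_1(x)\overline{f_1(y)}-f_2(x)\overline{f_2(y)}.
\]
In $L^2(\R^{2n})$, orthonormality and \eqref{eq:trace} give $\|K\|^2=2$ and $\|\nabla_xK\|^2+\|xK\|^2=\|\nabla_yK\|^2+\|yK\|^2=S$. The substitution $(x,\eta)\mapsto(x+\frac\eta2,x-\frac\eta2)$ preserves Lebesgue measure, so Plancherel's theorem in $x$ yields
\[
\frac1{(2\pi)^n}\int|Z|^2\,dz=2,\qquad\frac1{(2\pi)^n}\int|z|^2|Z|^2\,dz=\|(\nabla_x+\nabla_y)K\|^2+\|(x-y)K\|^2\le4S.
\]
By Chebyshev's inequality, the ball of radius $\rho:=(4S)^{1/2}$ carries at least half of $\int|Z|^2$. On this ball we use $|Z|^2\le2^{2-r}|Z|^r$, \eqref{eq:Z} and polar coordinates. As $\Sph$ has area $2\pi^n/(n-1)!$,
\[
1\le\frac{2^{2-r}}{(2\pi)^n}\cdot\frac{2\pi^n}{(n-1)!}\cdot\frac{\rho^{2n+r}}{2n+r}\,\Lc_r(f_1,f_2)^r=\Big(\frac{(4S)^\gamma}\kappa\,\Lc_r(f_1,f_2)\Big)^r.\qedhere
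\]
\end{proof}

\subsection{Proofs of the main theorems}

In both proofs we write $\psi:=\psi_*$.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Suppose $u>0$, put $S:=S(\psi)$, and again assume $\ip\phi\psi=\sqrt{1-u}$. Then $\phi=\sqrt{1-u}\,\psi+\sqrt u\,e$ for a state $e\perp\psi$. With $h:=\sqrt{u(1-u)}\,e$ we have $B(\phi)=(1-u)B(\psi)+2B(\psi,h)+uB(e)$, that is,
\begin{equation}\label{eq:id2}
\ell(\psi)+2B(\psi,h)=u\,\big(B(\psi)-B(e)\big).
\end{equation}
Insert this into \eqref{eq:min}. Lemmas~\ref{lem:lower} and~\ref{lem:B} and \eqref{eq:trace} then give
\begin{equation}\label{eq:chain}
\kappa(4S)^{-\gamma}\sqrt u\le\Lc_q(\psi)\le u\big(\En(\psi)^{1/2}+\En(e)^{1/2}\big)\le u\sqrt{2S}\le\sqrt2\,\Gamma(\psi)\,u.
\end{equation}
By Lemma~\ref{lem:moment} we have $\Mo_\beta(\psi)\le\Lambda$, and hence $S\le\En(\phi)+E_*(u)\le\Gamma_*(u)^2$. Therefore
\[
\tau(u)\ge256\,\kappa^{-2}\,uS\,(4S)^{2\gamma}\ge128,
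\]
where the last step uses \eqref{eq:chain}. Since $\tau\le1$ on $(0,\bar u]$ by monotonicity, we conclude that $u>\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{First assertion.} Let $w$ be the element of least norm in $\overline{\conv}\,\Gc(\psi)$. Then $w\perp\psi$, and $\Re\ip vw\ge\|w\|^2$ for all $v\in\Gc(\psi)$. Put $F:=\ell(\psi)$ and $G:=B(\psi,w)$. Since $G(\theta,\mu)=\Re\ip{v_{\theta,\mu}}w$, we have $G\ge\|w\|^2$ on $\Ac(\psi)$. Both $F$ and $G$ are odd in $\mu$, so \eqref{eq:min} with $h=-tw/2$ reads $\max F\le\max(F-tG)$. For $t>0$, a maximizer $p_t\in\Ac$ of $F-tG$ thus satisfies
\[
0\le\max F-F(p_t)\le-t\,G(p_t).
\]
A cluster point $p$ of $p_t$ as $t\downarrow0$ lies in $\Ac(\psi)$ and has $G(p)\le0$. Hence $w=0$.

\emph{Second assertion.} Let $(\theta,\mu)\in\Ac(\psi)$. We have $\Lc_\infty(f)\ge\ell(f)(\theta,\mu)$ for all $f$, with equality at $\psi$. So \eqref{eq:Delta} gives $D^\circ_h\Lc_\infty(\psi)\ge2\Re\ip{v_{\theta,\mu}}h$ for all $h\in\Qs$. Each $v\in\Gc(\psi)$ thus defines an element $2\Re\ip v\cdot$ of $\partial^\circ\Lc_\infty(\psi)$, and this element determines $v$ because $\Qs$ is dense. Under differentiability, $\Gc(\psi)$ is therefore a single point, which is $0$ by the first assertion.

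\emph{Third assertion.} We first recall the standard reason why slices have no atoms. For $\theta=(\xi,\eta)$ and $\theta':=(\eta,-\xi)$, formula \eqref{eq:weyl} gives $V(t\theta)V(s\theta')=e^{its}V(s\theta')V(t\theta)$. An atom would yield an eigenvector $f$ of $X_\theta$. The vectors $V(s\theta')f$, $s\in\R$, would then be eigenvectors with distinct eigenvalues, hence mutually orthogonal. This is impossible in the separable space $\Hs$.

Now let $(\theta,\mu)\in\Ac(\psi)$ satisfy $v_{\theta,\mu}=0$, and put $\lambda:=\int\mu\,d\Pm^\theta_\psi$. Since $\int(\mu-\lambda)^2\,d\Pm^\theta_\psi=\|v_{\theta,\mu}\|^2=0$, the closed set $C:=\{\mu=\lambda\}$ carries $\Pm^\theta_\psi$. Let $(s,t)$ be an optimal coupling of $\Pm^\theta_\psi$ and $\Pm^\theta_\phi$. As $\mu$ is 1-Lipschitz and $s\in C$ almost surely,
\[
\Ex|s-t|\le\Lc_\infty(\psi)=\Ex\big(\lambda-\mu(t)\big)\le\Ex\dist(t,C)\le\Ex|s-t|.
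\]
Equality holds throughout, so almost surely $s$ is a point of $C$ nearest to $t$. When $s\ne t$, such a point is an endpoint of a component of $\R\setminus C$. There are countably many endpoints and the law of $s$ has no atoms, so $s=t$ almost surely. The display now gives $\Lc_\infty(\psi)=0$, and Lemma~\ref{lem:lower} gives $u(\psi)=0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Constants.}
If $\Mo_\beta(\phi)$ and $\Mo_\beta(\psi)$ are at most $\Lambda$, then Lemmas~\ref{lem:lower} and~\ref{lem:moment} give $\Lc_q(\psi)\ge4\kappa_*(u)\sqrt u$ whenever $u=u(\psi)>0$. Lemma~3.1 of the prior work gives a quarter of this, for small $u$ only. The powers of $\log(1/u)$ are unchanged, and we make no claim that they are optimal.

\paragraph{Finite width.}
The theorems needed only variations of the amplitudes. Varying the centers as well recovers the finite-width upper bound of the prior work. The map $\omega\mapsto\Psi_\omega$ is $C^1$ into $\Qs$, because $\varphi_0$ is a Schwartz function. Let $\mathscr J$ be its derivative at a stationary point $\omega$, let $\psi:=\psi_\omega$ have infidelity $u>0$, and put $\delta_\omega:=\dist(\ip\phi\psi\phi,\ran\mathscr J)$. In the proof of Lemma~\ref{lem:min}, take $\zeta$ with $\mathscr J\zeta=\|\Psi_\omega\|h$ and $h':=(\Psi_{\omega'+t\zeta}-\Psi_{\omega'})/(t\|\Psi_{\omega'}\|)$. This extends \eqref{eq:min} to all $h\in\ran\mathscr J$ with $h\perp\psi$. The vector $h$ in \eqref{eq:id2} is the component of $\ip\phi\psi\phi$ orthogonal to $\psi$. Since $\C\psi\subset\ran\mathscr J$, it lies within $\delta_\omega$ of an admissible vector. Hence
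\[
\Lc_q(\psi)\le\Gamma(\psi)\big(2\delta_\omega+\sqrt2\,u\big),
\]
which implies the bound $2\Gamma(\psi)(\delta_\omega+u)$ of Lemma~3.2 of the prior work.

\paragraph{Open points.}
We have not revisited the results of the prior work on approximation rates and on finitely many directions. The questions left open there, on distant limit points not covered by Theorem~B and on the behavior of training, are not settled by this argument.

\end{document}
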